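# Knowing the Number of Local Maxima of a Polynomial Stops Helping at Degree 4 on Hilbert Space and at Degree 3 on Its Unit Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Ceberio, and Kreinovich proved that on a computable compact set, the local maxima of a computable function can be computed from their finite number. We determine what remains of this result for continuous polynomials on the real Hilbert space $\ell^2$ and on its closed unit ball. For degrees 2 and 3 on the space, and for degree 2 on the ball, locating a known finite number of local maxima takes exactly two Turing jumps in the worst case. With two candidates for this number, two jumps need not suffice. From degree 4 on the space, and from degree 3 on the ball, the only local maximum of a computable polynomial can encode any given hyperarithmetical set. In these degrees, knowing the number does not lower the Weihrauch degree of the problem at all.

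## 1 Local Maxima in Infinitely Many Variables: Formulation of the Problem

**Need for infinitely many variables.** In many optimization problems, the unknown is a signal or a field, i.e., an element of a Hilbert space. The objective function is often a polynomial of low degree. For example:

- least squares reconstruction leads to a quadratic function;
- nonlinear interactions add cubic and quartic terms;
- a bound on the signal's energy restricts the search to a ball.

**What is known: compact sets.** On a computable compact set, all local maxima of a computable function can be located if we know their finite number, while two candidates for this number are not enough [4]. For related problems with finitely many solutions, see [6].

**What is known: Hilbert space.** A computable linear equation can have a unique solution which is not computable [11]. Solving invertible linear systems from their matrix entries takes two successive limits [2]. Finding a weak cluster point of a bounded sequence takes two Turing jumps [5]. These results give no upper bound for the local maxima of non-concave polynomials.

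**What is known: polynomials in finitely many variables.** Local optima of cubics can be found by semidefinite programming, while for quartics, their existence is NP-hard to decide [1]. On a ball, quadratics are well understood [8, 9], while maximizing a cubic is NP-hard [10].

**Natural question and our answer.** How much of the result of [4] survives if we give up compactness, but allow only polynomials? We give matching upper and lower bounds for every degree, both on the whole space and on the ball. At the same degrees at which the finite-dimensional problems become NP-hard, the difficulty rises from two jumps to the whole hyperarithmetical hierarchy.

## 2 How to Measure Non-Computability: Reminder

**Points and their names.** Let $H=\ell^2$ (over the reals), let $B$ be its closed unit ball, and let $D$ be either $H$ or $B$. Coordinates may be indexed by any effectively numbered countable set. Local maxima are understood relative to $D$, in the norm topology.

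A point is *rational* if its coordinates are rational and only finitely many of them are non-zero. A *name* of a point $x$ is a sequence of rational points $q_n$ with $\|x-q_n\|\le 2^{-n}$. To *locate* the local maxima means to return a finite list with exactly one name for each of them.

**Functions and their descriptions.** A *description* of $f:D\to\mathbb R$ is a sequence $p$ of natural numbers that lists:

- the values of $f$ at all rational points of $D$, with every accuracy $2^{-n}$, and
- for each integer $r$, a modulus of uniform continuity of $f$ on $\{x\in D:\|x\|\le r\}$.

A function is *computable* if it has a computable description. For $D=B$, this is the setting of [4], except that $D$ has no finite approximating sets.

A *polynomial of degree at most $d$* is a function $\sum_{k=0}^d T_k(x,\dots,x)$, where the $T_k$ are bounded multilinear forms.

**Jumps.** The *jump* $p'$ is the halting problem for machines with oracle $p$. With $p'$, we can compute the limit of any convergent $p$-computable sequence of reals. With $p''$, we can decide all statements $\forall i\,\exists j\,\Theta(i,j)$ in which $\Theta$ is decidable from $p$. For computable $p$, we write $0'$ and $0''$. The *hyperarithmetical* sets are those computable from an iterated jump $0^{(\alpha)}$, where $\alpha$ is a computable ordinal.

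**Comparing problems.** One problem is *Weihrauch reducible* to another if some algorithm solves the first by making one call to the second. Two problems are *equivalent* if each is reducible to the other.

The problem of *unique choice*, $\mathsf{UC}$, is as follows: given the characteristic function of a tree $T\subseteq\mathbb N^{<\mathbb N}$ with exactly one infinite path, find this path.

**Known facts that we will use.** A condition is $\Sigma^1_1$ if it has the form "there is $y\in\mathbb N^{\mathbb N}$ satisfying a given arithmetical condition."

- **(F1)** Every hyperarithmetical set is computable from the path of some computable tree with exactly one infinite path [12, II.4].
- **(F2)** If a condition which is $\Sigma^1_1$ relative to $p$ has exactly one solution in $\mathbb N^{\mathbb N}$, then this solution is hyperarithmetical in $p$ [12]. Finding the solution, given the condition and $p$, is equivalent to $\mathsf{UC}$ [3, Theorem 3.11].
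- **(F3)** If $\Theta$ is arithmetical, then "$\Theta(y,z,p)$ holds for all $y$ hyperarithmetical in $p$" is a $\Sigma^1_1$ condition on $(z,p)$ (Kleene; see [12, III.3.1]).

## 3 Main Results

**Proposition 1.** *Let $f$ be a polynomial of degree at most 3 on $H$, or of degree at most 2 on $B$, with a finite number $m$ of local maxima. There is an algorithm, not depending on $f$, that:*

- *given $m$ and the double jump $p''$ of a description $p$ of $f$,*
- *locates all the local maxima.*

**Proposition 2.**

*(a) From any sequence $p$, we can compute a description of a strictly concave quadratic polynomial that has exactly one local maximum, the same on $H$ and on $B$, such that every name of this maximum uniformly computes $p''$.*

*(b) No algorithm finds the number of local maxima of a quadratic polynomial from the double jump of its description. This remains true if the number is known to be 1 or 2 (for $D=B$), or known to be 0 or 1 (for $D=H$).*

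*Comment 1.* Thus, in Proposition 1, we can omit neither the second jump nor the number $m$. Increasing the degree by one changes the situation completely.

**Proposition 3.** *From any non-empty tree $T\subseteq\mathbb N^{<\mathbb N}$, we can compute descriptions of:*

- *a polynomial of degree 4 on $H$, and*
- *a polynomial of degree 3 on $B$,*

*such that the local maxima of each polynomial are in one-to-one correspondence with the infinite paths of $T$. A path and the corresponding maximum are uniformly computable from each other. Moreover, every critical point of the quartic is a global maximum.*

*Comment 2.* Let us apply this result to $m$ copies of a tree from (F1), placed under a common root. For every $m\ge1$ and every hyperarithmetical set, we get computable polynomials with exactly $m$ local maxima, each of which computes this set. So no fixed iterated jump $0^{(\alpha)}$, with $\alpha$ computable, can replace $0''$. The next result shows that this lower bound is exact.

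**Proposition 4.** *The following problem is Weihrauch reducible to $\mathsf{UC}$:*

- *given a description of a function on $D$, not necessarily a polynomial, with a finite but unknown number of local maxima,*
- *find this number and locate all the local maxima.*

**Corollary.** *For polynomials of degree at most $d$, the problem of locating all local maxima, given their finite number $m\ge1$, is equivalent to the following:*

| Degree | On the ball $B$ | On the space $H$ |
|---|---|---|
| $d=1$ | $p\mapsto p'$ | (no such polynomials) |
| $d=2$ | $p\mapsto p''$ | $p\mapsto p''$ |
| $d=3$ | $\mathsf{UC}$ | $p\mapsto p''$ |
| $d\ge4$ | $\mathsf{UC}$ | $\mathsf{UC}$ |

*The entries $\mathsf{UC}$ stay the same if we fix $m=1$, and also if we do not supply $m$.*

*Comment 3.* The rows with $d\ge2$ follow from Propositions 1–4. The first row is a standard fact about linear functionals. The only local maximum of $c+\langle b,x\rangle$, with $b\ne0$, is $b/\|b\|$. The coordinates of $b$ are computable from the description, so one jump computes $b$ in norm.

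Conversely, take $b_*=1$, and take $b_{ns}=2^{-n}$ if the $n$-th machine with oracle $p$ halts exactly at step $s$, and $b_{ns}=0$ otherwise. Then $b/\|b\|$ computes $b$, and hence $p'$.

## 4 Proof of Proposition 1

**Auxiliary results: traps.** As observed in [4], if there are finitely many local maxima, then all of them are strict: a sufficiently close point with the same value would be another local maximum.

For a rational point $q\in D$ and a rational $\rho>0$, let $U(q,\rho)=\{x\in D:\|x-q\|<\rho\}$. We call this set a *trap* if
$$\sup_{U(q,\rho)}f=\sup_{U(q,2\rho)}f .$$
This condition replaces the test of [4], which compares a point with a surrounding annulus. It says that for every rational $y\in U(q,2\rho)$ and every $n$, some rational $x\in U(q,\rho)$ has $f(x)>f(y)-2^{-n}$. Thus, it is decidable from $p''$.

Every local maximum lies in traps of arbitrarily small radius. The difficulty is that, without compactness, the supremum over a trap need not be attained.

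**Auxiliary results: weak limits.** From $p$, we can compute a *maximizing sequence* in $U(q,\rho)$, i.e., rational points $x_n$ whose values tend to the supremum. It suffices to choose, among the first $n$ rational points of this set, one whose value is within $2^{-n}$ of the best.

If this sequence converges weakly to $x$, then $p''$ computes a name of $x$ (cf. [5]). Indeed, $p'$ computes the coordinates $x(i)$. So, for each $k$, the oracle $p''$ finds an $N$ such that $\sum_{N<i\le N'}x(i)^2\le4^{-k}$ for all $N'$.

We will also use the following fact about a bounded self-adjoint operator $G\ge0$:

$(*)$ If $u_n$ is bounded and $\langle Gu_n,u_n\rangle\to0$, then all weak cluster points of $u_n$ lie in $\ker G$.

It follows from the inequality $\|Gu_n\|^2\le\|G\|\langle Gu_n,u_n\rangle$.

**Let us first consider cubics on $H$.** For $m=0$ there is nothing to do, so let $x^*$ be a local maximum. Then
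$$f(x^*+u)=f(x^*)-\langle Gu,u\rangle+C(u),$$
where $G\ge0$ and $C$ is a cubic form. The operator $G$ is injective: if $Gu=0$ and $u\ne0$, then $f(x^*+tu)=f(x^*)+t^3C(u)$ has no strict maximum at $t=0$.

Our algorithm finds any trap $U(q,\rho)$ and forms a maximizing sequence $x_n$ in it. We claim that $x_n$ converges weakly to $x^*$.

Let $S$ be the supremum over the trap, and let $u_n=x_n-x^*$. By $(*)$, it is enough to show that $\langle Gu_n,u_n\rangle\to0$. Otherwise, along a subsequence, $\langle Gu_n,u_n\rangle\to\alpha>0$ and $C(u_n)\to\gamma$. So
$$f(x^*+tu_n)\to\psi(t)=f(x^*)-\alpha t^2+\gamma t^3 .$$

Since $u_n$ is bounded, there is a neighborhood of $t=1$ on which all the points $x^*+tu_n=x_n+(t-1)u_n$ lie in $U(q,2\rho)$. On this neighborhood, $\psi(t)\le S=\psi(1)$. Hence $\psi'(1)=0$, i.e., $3\gamma=2\alpha$. But then $\psi''(1)=2\alpha>0$, a contradiction.

The claim is proven. Since it applies to every local maximum $x^*$, we have $m=1$, and $p''$ computes this maximum.

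**Quadratics on $B$: a useful identity.** Let $f(x)=\langle Ax,x\rangle+2\langle b,x\rangle+c$, with $A$ self-adjoint. We use the usual optimality conditions; cf. [8, 9].

At a local maximum $x^*$, we have $Ax^*+b=\lambda x^*$, where $\lambda\ge0$, and $\lambda=0$ if $\|x^*\|<1$. For $G=\lambda I-A$, we get $Gx^*=b$ and
$$f(x)=f(x^*)-\langle G(x-x^*),x-x^*\rangle-\lambda(1-\|x\|^2).\tag{1}$$
If $\|x^*\|<1$, then $G\ge0$, so $f$ is concave. If $\|x^*\|=1$, then by applying (1) along great circles through $x^*$, we see that $\langle Gv,v\rangle\ge0$ for all $v\perp x^*$.

**Quadratics on $B$: the case $m=1$.** Let us first show that $G\ge0$. Suppose that $\langle Ge,e\rangle<0$ for some $e$. Then $\|x^*\|=1$, and $e$ is not orthogonal to $x^*$. So the line $x^*+\mathbb Re$ meets the unit sphere at a second point. By (1), the value there exceeds $f(x^*)$. Hence $S=\sup_Bf>f(x^*)$.

Consider the function
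$$L(x)=f(x^*)-\langle G(x-x^*),x-x^*\rangle .$$
We have $L\ge f$ on $B$, with equality on the sphere. Also, $L$ is weakly sequentially upper semicontinuous. Indeed, for $u=tx^*+v$ with $v\perp x^*$, the form $\langle Gu,u\rangle$ is the sum of the continuous convex term $\langle Gv,v\rangle$ and the weakly sequentially continuous term $2t\langle Gx^*,v\rangle+t^2\langle Gx^*,x^*\rangle$.

Thus, a weak cluster point $z\in B$ of a maximizing sequence for $f$ satisfies $L(z)\ge S$. On the line $z+\mathbb Re$, the function $L$ is convex. So at one of the points where this line meets the sphere, $f=L\ge S$. This point is a second local maximum, which contradicts $m=1$.

Therefore $G\ge0$, and by (1), $x^*$ is a global maximum. Our algorithm forms a maximizing sequence in $B=U(0,2)$. By (1) and $(*)$, each of its weak cluster points $z$ lies in $B\cap(x^*+\ker G)$. If $z\ne x^*$, then the line through $z$ and $x^*$ meets the sphere at two points, and by (1), both are global maxima. Hence the sequence converges weakly to $x^*$, and $p''$ computes $x^*$.

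**Quadratics on $B$: the case $m\ge2$.** Now $f$ is not concave, so all local maxima lie on the sphere. Let $x^1$ and $x^2$ be two of them.

**Lemma.** *The center $q$ of every trap $U(q,\rho)$ is within distance $r(\rho)=\rho+2\sqrt\rho$ of $x^1$ or of $x^2$.*

*Proof.* We may assume that both distances exceed $\rho$. Let $x_n$ be a maximizing sequence in the trap, and let $S=\lim f(x_n)$.

*Step 1: $f(x^1)=f(x^2)=S$.* Choose an affine plane containing $x^1$, $x^2$, and $x_n$. Identify it isometrically with $\mathbb R^2$, so that the coordinates of $x^1$ and $x^2$ do not depend on $n$. This plane meets $B$ in a disk of radius at most 1, with $x^1$ and $x^2$ on its boundary. Along a subsequence:

- these disks converge to a disk $\Delta$;
- the restrictions of $f$ converge, coefficient by coefficient, to a quadratic polynomial $g$;
- the coordinates of $x_n$ converge to a point $x^3\in\Delta$ different from $x^1$ and $x^2$.

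The points $x^1$ and $x^2$ maximize $f$ over fixed neighborhoods in $B$. The point $x_n$ maximizes $f$ over its $\rho$-neighborhood in $B$, up to the error $S-f(x_n)\to0$. So $x^1,x^2,x^3$ are local maxima of $g$ on $\Delta$, with values $f(x^1)$, $f(x^2)$, and $S$.

On the chord $[x^1,x^2]$, the function $g$ coincides with $f$, and so has two strict local maxima. Thus $g$ is not concave, and therefore it has no local maximum inside $\Delta$. Hence all three points lie on the boundary circle.

On this circle, $g$ is a trigonometric polynomial of degree at most 2. Three local maxima give six zeros of its derivative. This is possible only if $g$ is constant on the circle, so the three values are equal.

*Step 2: the set of global maxima.* Let $u=x^2-x^1$, and let $G_i=\lambda_iI-A$ correspond to $x^i$. By (1) and Step 1, $\langle G_1u,u\rangle=\langle G_2u,u\rangle=0$. So $\lambda_1=\lambda_2=\lambda$ and $G_1=G_2=G$. It follows that $Gu=b-b=0$.

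Since $\langle u,x^1\rangle\ne0$, every vector is a multiple of $u$ plus a vector orthogonal to $x^1$. Hence $G\ge0$. By (1), every unit vector in $x^1+\ker G$ is a global maximum. There are finitely many maxima, so $\ker G=\mathbb Ru$. Also, $\lambda>0$, since otherwise the whole chord would consist of maxima.

*Step 3: the distance estimate.* Since $f(x_n)\to f(x^1)$, formula (1) implies $\|x_n\|\to1$. By (1) and $(*)$, the sequence $x_n$ has a weak cluster point $z$ on the chord.

We have $\|z-q\|\le\rho$ and $\|q\|\ge1-\rho$, so $\|z\|\ge1-2\rho$. By the intersecting chords theorem,
$$\|z-x^1\|\cdot\|z-x^2\|=1-\|z\|^2\le4\rho .$$
So one of the two factors is at most $2\sqrt\rho$. The lemma is proven.

**Completing the algorithm.** Every local maximum lies in arbitrarily small traps, so the Lemma implies that $m=2$. We can now use the stopping rule of [4]. With $p''$, we search for two traps for which the gap
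$$\|q_1-q_2\|-r(\rho_1)-r(\rho_2)$$
is positive. This search stops, and each of the two closed balls with center $q_i$ and radius $r(\rho_i)$ contains exactly one maximum.

Repeating the search with smaller radii gives any desired accuracy. Once the error is below one third of the first gap, we can tell which of the two original balls each new approximation corresponds to. This gives names of both maxima, and proves the proposition.

## 5 Proof of Proposition 2

**Main idea.** As in [5], we record each bit of $p''$ by a non-zero coordinate whose position is unknown. We need a computable quadratic that withdraws this coordinate whenever its position turns out to be wrong.

**Candidates and their refutation.** Let $W\subseteq\{1,2,\dots\}$ be $\Sigma^0_2$ relative to $p$. There is a predicate $\Theta$, decidable from $p$, such that $n\in W$ if and only if $\Theta(n,s)$ holds for only finitely many $s$.

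We call $j\ge1$ *correct* for $n$ if:

- $\Theta(n,s)$ fails for all $s\ge j$, and
- either $j=1$ or $\Theta(n,j-1)$ holds.

There is exactly one correct $j$ if $n\in W$, and none otherwise. An incorrect $j$ is refuted by a search at some finite step $\tau=\tau(n,j)$. For a correct $j$, we put $\tau=\infty$.

**The polynomial.** Fix a computable sequence $a_n>0$. For each pair $n,j\ge1$, we introduce a block of variables $x=x_{nj}$ and $y_s=y_{njs}$, where $s\ge0$. Put
$$\gamma=2^{-n-j},\qquad \eta=\frac{\gamma}{\sqrt{a_n^2+\gamma^2}},$$
$$\varphi_{nj}=(\eta x+y_\tau-\gamma)^2+4^{-\tau}x^2+\sum_{s\ne\tau}y_s^2,$$
where $y_\infty=0$ and $4^{-\infty}=0$. Let $\xi$ be the vector of all the variables, and let $f(\xi)=-\sum_{n,j}\varphi_{nj}$.

We have $f(\xi)=-\|M\xi-c\|^2$, where $M$ is injective, $\|M\|\le2$, and $\|c\|^2=\sum_{n,j}\gamma^2=1/9$. So $f$ is a strictly concave quadratic, with known Lipschitz constants on balls.

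The value of $f$ at a rational point is computable from $p$. Indeed:

- the real number $4^{-\tau}$ is computable from $p$;
- we only need to check whether $s=\tau$ for the finitely many $s$ with $y_s\ne0$;
- each block in which all variables vanish has $\varphi_{nj}=\gamma^2$.

**Its maximum.** Each $\varphi_{nj}$ has exactly one zero:

- if $\tau=\infty$, its only non-zero coordinate is $x=\sqrt{a_n^2+\gamma^2}$;
- if $\tau<\infty$, its only non-zero coordinate is $y_\tau=\gamma$.

Together, these zeros form a sequence $\xi^*$ with
$$\|\xi^*\|^2=\frac19+\sum_{n\in W}a_n^2 .\tag{2}$$
A local maximum of $f$ on $H$ is global, so it minimizes each block separately. Thus, $\xi^*$ is the only local maximum if the sum (2) is finite, and there is no local maximum otherwise.

**Let us prove part (a).** Take $a_n=2^{-n}$, and let $W$ encode $p''$. By (2), $\|\xi^*\|\le2/3$. So $\xi^*$ is the only local maximum both on $H$ and on $B$.

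The vector $(x^*_{nj})_{j\ge1}$ has norm at least $2^{-n}$ if $n\in W$, and is zero otherwise. Hence a $2^{-n-2}$-approximation to $\xi^*$ tells us whether $n\in W$.

**Let us prove part (b).** Let $Z$ be a $\Pi^0_3$-complete set; such a set is not computable from $0''$. There are uniformly $\Sigma^0_2$ sets $W_e$ such that $e\in Z$ if and only if $W_e$ contains all positive integers. Replacing $W_e$ by $\{n:\{1,\dots,n\}\subseteq W_e\}$, we may assume that $W_e$ is finite when $e\notin Z$. We apply our construction to $W_e$.

For $D=H$, take $a_n=1$. By (2), there is no local maximum if $e\in Z$, and there is one otherwise.

For $D=B$, take $a_n=2^{-n}$, add one real variable $t$, and consider
$$g(t,\xi)=t^2+\|\xi\|^2+f(2\xi/3)\quad\text{on the ball } t^2+\|\xi\|^2\le1 .$$
At a local maximum, $t=\pm\sqrt{1-\|\xi\|^2}$, since otherwise we could increase $|t|$. This expression is continuous in $\xi$. So $\xi$ is a local maximum of $f(2\xi/3)$ on the unit ball, i.e., $\xi=\frac32\xi^*$.

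The resulting points are indeed maxima, since $g$ attains its upper bound 1 there. By (2), there is one such point if $e\in Z$, and there are two otherwise.

In both cases, the description is computable uniformly in $e$, so its double jump is uniformly computable from $0''$. An algorithm for finding the number of local maxima would thus make $Z$ computable from $0''$. This contradiction proves the proposition.

## 6 Proof of Proposition 3

**Main idea.** We first describe the paths of $T$ by quadratic equations. A penalty for violating these equations may have unwanted local maxima, so we add variables in which such maxima escape to infinity. The idea of removing bad local optima by such an escape appears, for finite-dimensional loss functions, in [7, 13]. Here, we must do it without raising the degree and, in the cubic case, without leaving the ball.

**Describing paths by quadratic equations.** Take a variable $x_\sigma$ for each $\sigma\in\mathbb N^{<\mathbb N}$, and let $o$ denote the empty sequence. Put $\varepsilon_\sigma=2^{-|\sigma|}$ if $\sigma\in T$, and $\varepsilon_\sigma=0$ otherwise. Let $E(x)$ be the vector with components
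$$x_\sigma^2-\varepsilon_\sigma x_\sigma x_o\quad(\sigma\ne o),\qquad\qquad \sum_kx_{\sigma k}^2-\frac14x_\sigma^2\quad(\text{all }\sigma).$$
By the Cauchy–Schwarz inequality, $E$ comes from a bilinear map into $\ell^2$ of norm at most 4. At a rational point, only finitely many components are non-zero, and they are computable from $T$.

For an infinite path $h$ of $T$, let $x^h$ have coordinate $2^{-|\sigma|}$ at each initial segment $\sigma$ of $h$, and 0 elsewhere. Then $\|x^h\|^2=4/3$, and $h$ and $x^h$ are uniformly computable from each other.

The non-zero solutions of $E(x)=0$ are exactly the non-zero multiples of the vectors $x^h$. Indeed, the first group of equations says that $x_\sigma\in\{0,\varepsilon_\sigma x_o\}$. In particular, $x_o\ne0$ for a non-zero solution. The second group then says that each non-zero node has exactly one non-zero child, and that zero nodes have none.

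**The quartic on $H$.** List $x_o-1$ and the components of $E(x)$ as $Q_0(x),Q_1(x),\dots$. Their common zeros are exactly the points $x^h$. For additional variables $z,s\in\ell^2$, and with $s_{-1}=0$, put
$$f(x,z,s)=-\sum_{i\ge0}\bigl(z_i-Q_i(x)\bigr)^2-\sum_{i\ge0}\bigl(s_i-s_{i-1}-z_i^2\bigr)^2 .$$
This is a quartic whose description is computable from $T$. Each point $(x^h,0,0)$ is a global maximum.

**Let us prove that there are no other critical points.** The numbers $r_i=s_i-s_{i-1}-z_i^2$ form a square-summable sequence. At a critical point, differentiation with respect to $s_i$ gives $r_i=r_{i+1}$. Hence all $r_i$ are zero, and
$$s_i=z_0^2+\dots+z_i^2 .$$
Since $s_i\to0$, this forces $z=s=0$. Differentiation with respect to $z_i$ now gives $Q_i(x)=0$ for all $i$. This proves the statements about the quartic.

**The cubic on $B$: an auxiliary map.** Add variables $v\in\ell^2$, let $X=(x,v)$, and put
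$$F(X)=\|E(x)\|^2+\sum_nv_n^4 .$$
By the identity $(a-b)^2+(a+b)^2=2a^2+2b^2$, we have
$$F(X)+\sum_{\sigma\ne o}(x_\sigma^2+\varepsilon_\sigma x_\sigma x_o)^2=\sum_{i,j}c_{ij}X_i^2X_j^2 .$$
Here $i$ and $j$ range over all coordinates of $X$. The coefficients $c_{ij}=c_{ji}$ are rational and computable from $T$, and they satisfy $-\frac14\le c_{ij}\le2+1+\frac1{16}$.

Let $R(X)$ be the vector with components
$$x_\sigma^2+\varepsilon_\sigma x_\sigma x_o\quad(\sigma\ne o),\qquad\qquad\sqrt{4-c_{ij}}\;X_iX_j\quad(\text{all }i,j).$$
Like $E$, this map comes from a bilinear map into $\ell^2$ with a known bound, and it is computable from $T$. Writing $N=\|X\|^2$, we get
$$\|R(X)\|^2=4N^2-F(X)\ge\tfrac{15}{16}N^2 .\tag{3}$$

**The cubic on $B$: definition.** Following [10], we pass from a sum of squares to the cubic form $\varphi(X,y)=\langle y,R(X)\rangle$. By (3), on the unit ball we have
$$\varphi\le2N\sqrt{1-N}\le\mu,\quad\text{where }\mu=\frac4{3\sqrt3}.$$
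With one more vector of variables $w\in\ell^2$, our polynomial is
$$g(X,y,w)=\varphi(X,y)-3x_o\|w\|^2-K(w),\quad\text{where }K(w)=\sum_{n\ge1}2^{-n}w_n^2 .$$
We consider it on the ball $\|X\|^2+\|y\|^2+\|w\|^2\le1$. Its description is computable from $T$.

**Positive values of $F$ and $K$ can be decreased without changing the norm.** Suppose that $F(X)>0$. Add a small $\delta>0$ to $v_n$, and rescale the resulting vector to the norm $\|X\|$. This moves $X$ by at most $2\delta$. As $n\to\infty$, we have $v_n\to0$, so the new value of $F$ tends to
$$\frac{F(X)+\delta^4}{(1+\delta^2/N)^2}.$$
For all sufficiently small $\delta$, this is less than $F(X)$.

Similarly, if $w\ne0$, then the same operation on $w_n$ gives values of $K$ that tend to $K(w)/(1+\delta^2/\|w\|^2)<K(w)$.

**Let us find all candidates for a local maximum.** Let $(X,y,w)$ be a local maximum of $g$. By the previous paragraph, $w=0$. So $(X,y)$ is a local maximum of $\varphi$ on its unit ball.

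First, we show that $X\ne0$. Otherwise, $\varphi(X,y)=0$. Given $\delta>0$, choose a coordinate $i$ of $v$ for which $|y_{ii}|<\delta$. Set $X_i=\delta$, add $\delta$ to $y_{ii}$, and divide the whole vector by $1+2\delta$. The resulting point lies in the ball and has $\varphi>0$. It tends to $(0,y)$ as $\delta\to0$, a contradiction.

By (3), $R(X)\ne0$. Since $\varphi$ is linear in $y$, we must have
$$y=\sqrt{1-N}\,\frac{R(X)}{\|R(X)\|}.\tag{4}$$
The right-hand side is continuous in $X\neq0$. So $X$ is a local maximum, on the set $0<N\le1$, of the square of the resulting value of $\varphi$:
$$(1-N)\bigl(4N^2-F(X)\bigr).$$

This expression is zero for $N=1$ and positive for $0<N<1$; hence $N<1$. A positive value of $F$ could be decreased without changing $N$; hence $F(X)=0$. Along the ray through $X$, the expression then equals $4N^2(1-N)$; hence $N=2/3$.

Therefore $X=\pm(x^h/\sqrt2,\,0)$ for some path $h$, and $y$ is given by (4). At these points, $g=\mu$.

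**Exactly one sign survives.** For the plus sign, we have $x_o>0$ in a neighborhood of the point. There, $g\le\varphi\le\mu$, so the point is a local maximum.

For the minus sign, consider the curve $\bigl(\sqrt{1-t}\,X,\sqrt{1-t}\,y,\sqrt t\,e_1\bigr)$, where $t\ge0$ and $e_1$ is the unit vector of the variable $w_1$. It lies on the unit sphere, and along it
$$g=\mu(1-t)^{3/2}+\frac3{\sqrt2}\,t\sqrt{1-t}-\frac t2 .$$
The derivative at $t=0$ is $-\frac2{\sqrt3}+\frac3{\sqrt2}-\frac12>0$. So this point is not a local maximum.

Thus, $g$ has exactly one local maximum for each path $h$, and no others. By (4), this maximum is computable from $x^h$, and it clearly computes $x^h$. The proposition is proven.

## 7 Proof of Proposition 4

**Codes of points.** A point has many names, so we use its unique *code*: the set of all pairs $(q,\rho)$, with $q$ and $\rho$ rational, for which $\|x-q\|<\rho$. A name is computable from the code, and the code is arithmetical in any name.

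Let $p$ describe $f$. By continuity, $x\in D$ is a local maximum if and only if, for some rational $\rho>0$, all rational $q\in D$ with $\|q-x\|<\rho$ satisfy $f(q)\le f(x)$. So being a name of a local maximum is an arithmetical condition relative to $p$.

**Each local maximum has a name hyperarithmetical in $p$.** Each local maximum is the only one in some rational ball. Its code is therefore the only solution of a $\Sigma^1_1$ condition relative to $p$, and (F2) applies.

**The whole list is the unique solution of a $\Sigma^1_1$ condition.** Consider the following condition on a tuple $(m,c_1,\dots,c_m)$: there exist names of points $x^1,\dots,x^m$ such that:

- these points are local maxima, and their codes are $c_1,\dots,c_m$;
- their coordinate sequences are strictly increasing in the lexicographic order; and
- every name of a local maximum which is hyperarithmetical in $p$ is a name of one of these points.

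By (F3), this condition is $\Sigma^1_1$, uniformly in $p$. By the previous paragraph, its only solution is the complete ordered list of the codes of local maxima. By (F2), one call to $\mathsf{UC}$ finds this list. This proves the proposition.

## References

1. A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," arXiv:2008.06148.
2. J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel, "Computing spectra – on the Solvability Complexity Index hierarchy and towers of algorithms," arXiv:1508.03280.
3. T. Kihara, A. Marcone, and A. Pauly, "Searching for an analogue of $\mathrm{ATR}_0$ in the Weihrauch lattice," arXiv:1812.01549.
4. O. Kosheleva, M. Ceberio, and V. Kreinovich, *When We Know the Number of Local Maxima, Then We Can Compute All of Them*, University of Texas at El Paso, Technical Report UTEP-CS-16-49, 2016.
5. A. P. Kreuzer, "On the strength of weak compactness," arXiv:1106.5124.
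6. S. Le Roux and A. Pauly, "Finite choice, convex choice and finding roots," arXiv:1302.0380.
7. S. Liang, R. Sun, J. D. Lee, and R. Srikant, "Adding one neuron can eliminate all bad local minima," arXiv:1805.08671.
8. J. M. Martínez, "Local minimizers of quadratic functions on Euclidean balls and spheres," *SIAM Journal on Optimization*, 1994, Vol. 4, pp. 159–176.
9. J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM Journal on Scientific and Statistical Computing*, 1983, Vol. 4, pp. 553–572.
10. Yu. Nesterov, *Random Walk in a Simplex and Quadratic Optimization over Convex Polytopes*, CORE Discussion Paper 2003/71, 2003.
11. M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*, Springer, Berlin, 1989.
12. G. E. Sacks, *Higher Recursion Theory*, Springer, Berlin, 1990.
13. J. Sohl-Dickstein and K. Kawaguchi, "Eliminating all bad local minima from loss landscapes without even adding an extra unit," arXiv:1901.03909.
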